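# Proximal Density Control: Optimal Generative Optimization Beyond Smoothness and Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a flow or diffusion model for a non-linear utility can be reduced to a sequence of KL-regularized reward maximizations, each of which is a full training run. De Santi et al. prove that $K$ such solver calls give error $O(1/K)$ when the objective is concave and smooth relative to the entropy, and both estimation and solver are exact. For other objectives they prove asymptotic stationarity. We introduce **P**roximal **D**ensity **C**ontrol (PDC), whose guarantee contains their rate and extends it to non-smooth terms estimated from finitely many samples of an inexact solver. For non-concave utilities that are maxima of concave ones, PDC reaches the *global* optimum with the same number of calls. We also prove a matching lower bound. Consider KL penalty $\alpha\ge0$, utility range $B$, KL radius $R$, accuracy $\varepsilon$, and $n$ samples per call, with $n$ between a polynomial in $BR/\varepsilon$ and an exponential in $R$. The optimal number of calls is
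$$\Theta\Big(\frac{B}{\alpha\log n}\log\big(1+\tfrac{\alpha R}{\varepsilon}\big)\Big),$$
which is $\Theta(BR/(\varepsilon\log n))$ at $\alpha=0$. The lower bound allows arbitrary rewards, randomization and unlimited computation.

## 1 Introduction

Many goals in generative design are properties of the whole output distribution, such as the quality of its best samples, the risk of its worst ones, or its distance from a reference. De Santi et al. [1] call the resulting fine-tuning problem *generative optimization*. Their algorithm, Flow Density Control (FDC), repeatedly linearizes the objective $\mathcal G$ and passes the linearization to a KL-regularized solver. If $\mathcal G$ is $L$-smooth and $l$-strongly concave relative to the entropy, then $K$ exact steps give [1, Thm. 5.1]
$$\mathcal G(p^*)-\mathcal G(p_K)\le \frac{L-l}{K}\,D_{KL}(p^*\|p^{pre}).\tag{1}$$
In high dimension, first-order methods cannot improve the order $L/K$ on the relatively smooth concave class [2].

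Several objectives that motivate the framework lie outside this class. The superquantile, the maximum mean discrepancy (MMD) and the Wasserstein distance have kinks, so no finite $L$ exists in general. Lower-tail CVaR and mean–variance utilities are not concave. The general guarantee [1, Thm. 5.2] gives stationarity without a rate. Later methods [3, 4] fit a reward on pre-trained samples and fine-tune once. This is effective when those samples cover the optimum, but an optimum at KL distance $R$ may live on a set of pre-trained probability $e^{-R}$. We therefore ask:

*How many fine-tuning runs does global generative optimization require when the utility is neither smooth nor concave and each model can be sampled only finitely often?*

**Our approach.** We write the non-smooth part of the objective as an infimum over a class of critics (Sec. 3). Rather than linearize it at the current model, we reweight the current samples to find a critic that is nearly optimal for the *next* model (Sec. 4). Only a bounded change of measure is ever estimated. For non-concave utilities, a single fine-tuned mixture serves many concave problems at once, and their normalizing constants identify the best one (Sec. 5). For the lower bound, we hide paths with unknown edge probabilities in the pre-trained model, so that each call uncovers only a constant number of their edges on average (Sec. 6).

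**Our contributions.**

- A last-iterate guarantee that contains (1) and allows non-smooth terms, finite samples and adversarial solver errors (Theorem 5.1). On the same class, FDC can have error of order $K^{-1/2}$ for every step-size schedule (Proposition 6.3).
- The same rate to the global optimum for maxima of $N$ concave utilities, with a number of calls independent of $N$ (Theorem 5.2).
- The minimax number of calls up to absolute constants, jointly in $B,R,\alpha,\varepsilon$ and $n$ (Theorem 6.1 and Corollary 6.2).

## 2 Background and Notation

**General notation.** We write $\mathbb P(\mathcal X)$ for the probability measures on $\mathcal X$, $\langle g,p\rangle=\int g\,dp$, $[N]=\{1,\dots,N\}$ and $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$. We identify a generative model with the law of its samples. The pre-trained law is $p^{pre}$.

**Fine-tuning as tilting.** For a *potential* $h:\mathcal X\to\mathbb R$, set
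$$Z(h)=\langle e^h,p^{pre}\rangle,\qquad p_h=e^h\,p^{pre}/Z(h).$$
The Gibbs identity
$$\langle h,q\rangle-D_{KL}(q\|p^{pre})=\log Z(h)-D_{KL}(q\|p_h)\tag{2}$$
shows that $p_h$ solves KL-regularized fine-tuning with reward $h$. This is the problem addressed by solvers such as Adjoint Matching [5].

**Inexact solvers.** A *$\nu$-accurate solver* $\mathrm{Solve}(h)$ returns a model within total variation $\nu$ of $p_h$, from which we can draw independent samples. Its error may depend arbitrarily on the past. By (2) and Pinsker's inequality, an optimality gap of $2\nu^2$ suffices.

## 3 Formal Problem: Generative Optimization with Critics

A *critic class* $\mathcal C$ is a non-empty convex set of measurable functions $\mathcal X\to[0,B]$. It defines the concave utility
$$\mathcal N_{\mathcal C}(p)=\inf_{g\in\mathcal C}\langle g,p\rangle .$$
We measure its size by the normalized Rademacher complexity
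$$\mathfrak r_n=\sup_{x_1,\dots,x_n}\ \mathbb E\sup_{g\in\mathcal C}\frac1{nB}\sum_{i=1}^n\sigma_i g(x_i),$$
where the $\sigma_i$ are independent uniform signs. We assume that suprema over $\mathcal C$ are measurable and that the empirical minima below are attained. We study two problems:
$$\text{(Concave)}\qquad \max_p\ \mathcal G(p)=\mathcal S(p)+\mathcal N_{\mathcal C}(p),\tag{3}$$
$$\text{(General)}\qquad \max_p\ \mathcal G(p)=\max_{z\in[N]}\mathcal N_{\mathcal C_z}(p)-\alpha D_{KL}(p\|p^{pre}),\quad\alpha\ge0.\tag{4}$$
Here $\mathcal S$ is any functional covered by (1). In (4) we call each $z$ a *branch*, and $B$ and $\mathfrak r_n$ denote common bounds over the branches.

| Utility | $B$ | $\mathfrak r_n$ | Branches for accuracy $\varepsilon$ |
|---|---|---|---|
| Superquantile $\mathrm{SQ}_\beta$ | $1/(1-\beta)$ | $\le n^{-1/2}$ | 1 |
| Worst of $m$ expected rewards | 1 | $\le\sqrt{2\log m/n}$ | 1 |
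| $-\mathrm{MMD}$, kernel bounded by 1 | 4 | $\le n^{-1/2}$ | 1 |
| $-W_1$, compact domain of diameter 1 | 2 | $o(1)$ | 1 |
| Lower-tail $\mathrm{CVaR}_\beta$ | $1/\beta$ | 0 | $O(1/(\beta\varepsilon))$ |
| Mean minus variance | 2 | 0 | $O(1/\varepsilon)$ |
| Any weakly continuous utility, compact domain | finite for each $\varepsilon$ | $o(1)$ | finite |

*Table 1: Examples, up to additive constants and with rewards in $[0,1]$. Appendix A gives the derivations.*

## 4 Algorithm: Proximal Density Control

Given points $x_1,\dots,x_n$ and a coefficient $\eta>0$, define
$$\mathrm{Critic}(x_1,\dots,x_n)\in\arg\min_{g\in\mathcal C}\ \sum_{i=1}^n e^{g(x_i)/\eta}.\tag{5}$$
This convex problem is the empirical dual of a KL-proximal step. A sample-based FDC step would instead minimize $\sum_i g(x_i)$ over the same class. Below, $\delta\mathcal S$ is the first variation of $\mathcal S$, and $p_k:=p_{h_k}$.

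> **Algorithm 1: PDC for problem (3).** Set $h_0=0$. For $k=1,\dots,K$:
> 1. Set $v_k=h_{k-1}+\delta\mathcal S(p_{k-1})/\eta$.
> 2. Draw $n$ samples from $\mathrm{Solve}(v_k)$, and let $g_k$ be their critic (5).
> 3. Set $h_k=v_k+g_k/\eta$.
>
> Return $\mathrm{Solve}(h_K)$.

Every call is anchored at $p^{pre}$, so mass dropped by one inexact call remains available to the next. For $\mathcal S=-\alpha D_{KL}(\cdot\|p^{pre})$ we may take $\delta\mathcal S(p_h)=-\alpha h$, and step 1 needs no estimation.

For problem (4), running Algorithm 1 on each branch would multiply the number of calls by $N$. However, a mixture of tilts is itself a tilt. Its components can have exponentially different weights, so we balance them with running estimates $Y_{z,k}$ of their normalizing constants.

> **Algorithm 2: PDC for problem (4).** Set $m=8Nn$, and $v_{z,1}=0$, $Y_{z,1}=1$ for all $z$. For $k=1,\dots,K$:
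> 1. Call $\mathrm{Solve}(\Phi_k)$ once, where $e^{\Phi_k}=\sum_z e^{v_{z,k}}/Y_{z,k}$.
> 2. Draw $m$ samples. Independently give each sample $x$ one label, equal to $z$ with probability $e^{v_{z,k}(x)-\Phi_k(x)}/Y_{z,k}$.
> 3. Let $g_{z,k}$ be the critic in $\mathcal C_z$ of the first $n$ samples labelled $z$, or any element of $\mathcal C_z$ if there are fewer. Set $h_{z,k}=v_{z,k}+g_{z,k}/\eta$.
> 4. Set $v_{z,k+1}=(1-\alpha/\eta)h_{z,k}$ if $k<K$, and $v_{z,K+1}=h_{z,K}$ if $k=K$.
> 5. Draw $m$ fresh samples $x_i'$ from the same model. Set $Y_{z,k+1}=\frac1m\sum_i e^{v_{z,k+1}(x_i')-\Phi_k(x_i')}$.
>
> Choose $\hat z\in\arg\max_zY_{z,K+1}$, set $h_K=h_{\hat z,K}$, and return $\mathrm{Solve}(h_K)$.

Both algorithms make $K+1$ solver calls.

## 5 Guarantees for Generative Optimization via Proximal Density Control

Put $s=B/\eta$ and fix a confidence parameter $\lambda>0$. Sampling and solver errors enter through
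$$\zeta(\nu)=Be^{s}\Big[8(1+s)\mathfrak r_n+\sqrt{2\lambda/n}+2\nu\Big],$$
with $\zeta=0$ if $B=0$. This quantity does not depend on $p^{pre}$ or on the distance to the optimum.

**Theoretical analysis: concave setting.** On $\mathcal S$ we keep the hypotheses of [1, Thm. 5.1].

**Assumption 5.1.** The first variation $\delta\mathcal S(p_k)$ is available exactly. For some $0\le l\le L$,
$$l\,D_{KL}(q\|p)\le \mathcal S(p)+\langle\delta\mathcal S(p),q-p\rangle-\mathcal S(q)\le L\,D_{KL}(q\|p).$$

As in (1), the quantities involved must exist. That is, the tilts formed by the algorithm are normalizable, and at every iterate and comparator $\mathcal S$ is finite and each $\delta\mathcal S(p_k)$ is integrable. For the KL penalty this is automatic, and $L=l=\alpha$.

Let $\omega=1-l/\eta$ and $\Omega=\sum_{j=0}^{K-1}\omega^j$. The optimization error is governed by $\rho_K=\eta\,\omega^K/\Omega$. For $\eta\ge l$ it satisfies
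$$\rho_K\le\frac{\eta-l}{K},\qquad\text{and}\qquad\rho_K\le\frac{l}{e^{lK/\eta}-1}\ \text{ if } l>0.\tag{6}$$

> **Theorem 5.1 (Concave functionals).** Under Assumption 5.1, run Algorithm 1 with $\eta\ge L$ and a $\nu$-accurate solver. With probability at least $1-Ke^{-\lambda}$, every comparator $q$ with $D_{KL}(q\|p^{pre})<\infty$ satisfies
> $$\mathcal G(q)-\mathcal G(p_K)\le\rho_K\,D_{KL}(q\|p^{pre})+(1+\log K)\,\zeta(\nu).$$

For $\mathcal C=\{0\}$ and $\eta=L$, the iterates are those of exact FDC and we recover (1). More generally, suppose that $\mathfrak r_n\le\sqrt{d/n}$ for some $d\ge1$ and that $D_{KL}(q\|p^{pre})\le R$. With $\eta=\max\{L,B\}$, error $\varepsilon$ takes $O(1+(L+B)R/\varepsilon)$ calls and $\tilde O(dB^2/\varepsilon^2)$ samples per call. Solver accuracy of order $\varepsilon/(B(1+\log K))$ suffices.

**Theoretical analysis: general setting.** Now $\rho_K$ is computed with $l=\alpha$.

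> **Theorem 5.2 (Global optimality for general functionals).** Run Algorithm 2 with $\eta\ge\alpha$ and a $\nu$-accurate solver. Suppose that
> $$\xi:=e^s\sqrt{\lambda/n}+2Ne^{2s}\nu\le1/3.$$
> With probability at least $1-4NKe^{-\lambda}$, every $q$ with $D_{KL}(q\|p^{pre})<\infty$ satisfies
> $$\mathcal G(q)-\mathcal G(p_K)\le\rho_K\,D_{KL}(q\|p^{pre})+(1+\log K)\,\zeta(2N\nu)+3\eta\xi .$$

Non-concavity thus costs a factor $\tilde O(N)$ in samples and $O(N)$ in solver accuracy, and no additional calls. By Appendix A, the theorem gives global $\varepsilon$-optimality for every weakly continuous utility on a compact domain, with any KL penalty. The precompactness of dual iterates and countability of equilibria used to prove [1, Thm. 5.2] are not needed.

**The returned model.** Both theorems concern the target $p_K$ of the last call. The returned model $\hat p$ changes the critic term by at most $B\nu$. If the smooth term is the KL penalty and the last call has optimality gap at most $2\nu^2$, then (2) and $0\le\alpha h_K\le B$ give $\mathcal G(\hat p)\ge\mathcal G(p_K)-2B\nu-2\alpha\nu^2$.

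## 6 Matching Lower Bounds

A *$(K,n)$-method* knows $\mathcal X$, the critics and $\alpha$, and accesses $p^{pre}$ only through an exact solver. In round $k\le K$ it chooses any potential $h_k$, based on earlier samples and its own randomness, and receives $n$ independent samples from $p_{h_k}$. It outputs any mixture of $p_{h_1},\dots,p_{h_K}$. Sampling the pre-trained model is the call $h=0$. Computation is unrestricted. Define
$$\Gamma=\frac B\alpha\log\Big(1+\frac{\alpha R}\varepsilon\Big),\qquad\text{with }\Gamma=\frac{BR}\varepsilon\text{ if }\alpha=0.$$

> **Theorem 6.1 (Lower bound on solver calls).** Let $R\ge1$, $\varepsilon>0$ and $\alpha\ge0$ satisfy $\varepsilon+\alpha R\le B/480$, and let $(BR/\varepsilon)^4\le n\le e^{R/27}$. There are a finite $\mathcal X$ and a critic class with $\mathfrak r_n\le n^{-1/4}$ such that the following holds for $\mathcal G=\mathcal N_{\mathcal C}-\alpha D_{KL}(\cdot\|p^{pre})$. For every $(K,n)$-method with
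> $$K\le10^{-6}\,\Gamma/\log n,$$
> there is a $p^{pre}$ on which its output $p$ satisfies $\max_{q\ll p^{pre}}\mathcal G(q)-\mathbb E\,\mathcal G(p)>\varepsilon$. Moreover, every $q\ll p^{pre}$ satisfies $q\le e^Rp^{pre}$.

The bound therefore holds even under a pointwise density-ratio condition, which is stronger than $D_{KL}(q\|p^{pre})\le R$. A scheme that fits a reward on pre-trained samples and fine-tunes once is a $(2,n)$-method. When $(\varepsilon+\alpha R)/B$ is small enough, the theorem shows that it can fail with $e^{\Omega(R)}$ samples.

Let $K^\star$ be the least $K$ with the following property. For each critic class with values in $[0,B]$ and $\mathfrak r_n\le n^{-1/4}$, some $(K,n)$-method achieves $\mathcal G(q)-\mathbb E\,\mathcal G(p)\le\varepsilon$ for all $p^{pre}$ and all $q$ with $D_{KL}(q\|p^{pre})\le R$.

> **Corollary 6.2 (Minimax number of calls).** There is an absolute constant $C$ such that, if $R\ge1$, $\varepsilon+\alpha R\le B/480$ and $C(BR/\varepsilon)^9\le n\le e^{R/27}$, then
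> $$10^{-6}\,\frac{\Gamma}{\log n}\le K^\star\le32\,\frac\Gamma{\log n}.$$
> Algorithm 1 attains the upper bound.

The next two results show that FDC itself cannot reach this rate, and that the linear sample cost in $N$ is necessary.

**Proposition 6.3.** Let $0<R\le K+1$. There is an instance $\mathcal G=\mathcal N_{\mathcal C}$, with $\mathfrak r_n\le\sqrt{2\log(K+2)/n}$ and a maximizer within KL distance $R$, on which $K$ steps of exact FDC leave error at least $\frac B6\sqrt{R/(K+1)}$. This holds for all step sizes and all choices of supergradients.

**Proposition 6.4.** For every $N$ there is a utility of the form (4), with $\alpha=0$ and two extreme critics per branch, with the following property. Every $(K,n)$-method with $n\ge24$ and $Kn\le N/40$ has expected error above $B/4$ for some $p^{pre}$ that is uniform on $N+1$ points.

## 7 Related Works

**Fine-tuning for non-linear utilities.** The problem and the reduction to linear fine-tuning are taken from [1]. Kawata et al. [6] analyze dual averaging anchored at the reference model and allow total variation errors. They assume a Lipschitz first variation and a positive KL penalty, and obtain an $O(1/K)$ rate for convex losses and stationarity otherwise. The guarantee under inexact updates in [7] is asymptotic. Wang et al. [3] reduce CVaR objectives to a threshold search on pre-trained samples, and Bobrin et al. [4] extend this dual approach to other utilities and divergences. Step (5) is a local version of these duals. Theorem 6.1 quantifies how often such a step must be repeated.

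**Proximal methods over probability measures.** Our deterministic one-step inequality is the standard Bregman proximal argument [8, 9, 10]. Implicit KL steps over measures are studied in [11]. Solving such a step through an empirical exponential dual is known in reinforcement learning [12, 13]. The passage to the last iterate follows Shamir and Zhang [14], and balanced mixtures are classical in importance sampling [15]. Theorem 5.1 combines these proximal ideas with uniform convergence. The main new elements are the shared-call global guarantee and the matching lower bound.

**Rounds of adaptive sampling.** Ahn and Guha [16] reuse one sample for many multiplicative updates, trading rounds against space for matching problems. Related trade-offs are known for boosting [17] and multi-distribution learning [18], in different oracle models. Our hard instance builds on pointer chasing [19]. We add random probability scales to the edges, which yields the product of $R/\log n$ and $B/\varepsilon$. Proposition 6.3 adapts the classical construction of Nemirovski and Yudin [20], and Proposition 6.4 uses a set-disjointness instance.

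## 8 Conclusion

The $1/K$ guarantee for generative optimization extends to non-smooth utilities, finite samples, inexact solvers and global optimization over concave branches. For critic utilities with a KL penalty, the resulting number of calls is optimal up to constants in the regime of Corollary 6.2.

There are several limitations. We count calls and samples, and do not bound the cost of (5) or of an individual training run. Unbounded non-smooth terms, such as general Rényi penalties, are not covered. For an arbitrary continuous utility, $N$ can be very large. The lower bound treats the model as a black box and does not apply to methods that inspect its weights or density. We report no experiments.

## A Functionals and Their Critics

Taking a convex hull changes neither $\mathcal N_{\mathcal C}$ nor $\mathfrak r_n$. For the hull of $m$ functions, Massart's finite-class lemma gives $\mathfrak r_n\le\sqrt{2\log m/n}$. Sums of utilities correspond to sums of critic classes, under which $B$ and $B\mathfrak r_n$ add.

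**Tail and variance utilities.** For a reward $r$ with values in $[0,1]$, the variational formulas of [21] read
$$\mathrm{SQ}_\beta(p)=\min_{t\in[0,1]}\Big\langle t+\frac{(r-t)_+}{1-\beta},p\Big\rangle,\qquad \mathrm{CVaR}_\beta(p)=\max_{t\in[0,1]}\Big\langle t-\frac{(t-r)_+}\beta,p\Big\rangle .$$
Thus SQ is concave in $p$ and lower-tail CVaR is convex. The normalized SQ critics are 1-Lipschitz in $t$, so scalar contraction gives $\mathfrak r_n\le n^{-1/2}$. For CVaR, use one single-critic branch for each point of a grid of spacing $\beta\varepsilon$. Mean minus variance equals $\max_{t\in[0,1]}\langle r-(r-t)^2,p\rangle$ and is discretized in the same way.

**MMD and $W_1$.** For a reference $\mu$, use the critics $f-\langle f,\mu\rangle$, shifted to be non-negative. Here $f$ ranges over the RKHS unit ball or over the 1-Lipschitz functions. In the first case, Jensen's inequality gives $B\mathfrak r_n\le2/\sqrt n$. In the second, the class is totally bounded in the uniform norm, so $\mathfrak r_n\to0$. If $\mu=p^{pre}$ is known only through samples, replace it by an empirical measure $\hat\mu$. This changes the utility uniformly by at most the distance between $\mu$ and $\hat\mu$.

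**Continuous utilities.** For compact $\mathcal X\subset\mathbb R^d$, the space $(\mathbb P(\mathcal X),W_1)$ is compact and carries the weak topology. A continuous utility is therefore uniformly within $\varepsilon$ of some $A$-Lipschitz utility $\mathcal F$. For a finite $(\varepsilon/A)$-net $\{\mu_z\}$,
$$\mathcal F(p)-2\varepsilon\le\max_z\{\mathcal F(\mu_z)-A\,W_1(p,\mu_z)\}\le\mathcal F(p).$$
After a common shift, the middle expression is a utility of the form used in (4), with $B=3A\operatorname{diam}\mathcal X$.

## B Proof for Theorem 5.1

We first show that the empirical critic is nearly optimal for the next iterate.

**Lemma B.1.** Let $\hat g$ be the critic (5) of $n$ independent samples from a law $P$ with $\mathrm{TV}(P,p_v)\le\nu$. Put $p^+=p_{v+\hat g/\eta}$. With probability at least $1-e^{-\lambda}$,
$$\langle\hat g,p^+\rangle\le\mathcal N_{\mathcal C}(p^+)+\zeta(\nu).$$

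*Proof.* Assume $B>0$. Let $\psi(a,b)=e^{s(a-1)}(a-b)$ on $[0,1]^2$, and put $F_{g,g'}=\psi(g/B,g'/B)$. Then $|\psi|\le1$, and $\psi$ is $\sqrt2(1+s)$-Lipschitz. Let $P_n$ be the empirical measure. Since $\mathcal C$ is convex, first-order optimality in (5) gives
$$\langle F_{\hat g,g'},P_n\rangle\le0\qquad\text{for all }g'\in\mathcal C.$$

Maurer's inequality [22] states that, for an $A$-Lipschitz $\psi$ and a class of vector-valued functions $f$,
$$\mathbb E\sup_f\sum_i\sigma_i\psi(f(x_i))\le\sqrt2A\ \mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i).$$
Hence the class $\{F_{g,g'}\}$ has Rademacher complexity at most $4(1+s)\mathfrak r_n$. By symmetrization and McDiarmid's inequality, with probability at least $1-e^{-\lambda}$,
$$\sup_{g,g'}\langle F_{g,g'},P-P_n\rangle\le8(1+s)\mathfrak r_n+\sqrt{2\lambda/n}.$$
Replacing $P$ by $p_v$ costs at most $2\nu$. Finally,
$$\langle\hat g-g',p^+\rangle=B\,\frac{\langle F_{\hat g,g'},p_v\rangle}{\langle e^{s(\hat g/B-1)},p_v\rangle},$$
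and the denominator is at least $e^{-s}$. Take the supremum over $g'$. ∎

**Lemma B.2.** Suppose that $\eta\ge L$, $h_0=0$ and $h_k=h_{k-1}+(\delta\mathcal S(p_{k-1})+g_k)/\eta$. Suppose also that $g_k\in\mathcal C$ and $\langle g_k,p_k\rangle\le\mathcal N_{\mathcal C}(p_k)+\zeta$ for all $k\le K$. Let $\bar g=\Omega^{-1}\sum_k\omega^{K-k}g_k\in\mathcal C$. Then every comparator $q$ satisfies
$$\mathcal S(q)+\langle\bar g,q\rangle\le\mathcal G(p_K)+\rho_KD_{KL}(q\|p^{pre})+(1+\log K)\zeta.\tag{7}$$

*Proof.* Up to an additive constant, $\eta\log(p_k/p_{k-1})=\delta\mathcal S(p_{k-1})+g_k$. Therefore
$$\langle\delta\mathcal S(p_{k-1})+g_k,q-p_k\rangle=\eta\big[D_{KL}(q\|p_{k-1})-D_{KL}(q\|p_k)-D_{KL}(p_k\|p_{k-1})\big].$$
Assumption 5.1 gives
$$\mathcal S(q)-\mathcal S(p_k)\le\langle\delta\mathcal S(p_{k-1}),q-p_k\rangle-lD_{KL}(q\|p_{k-1})+LD_{KL}(p_k\|p_{k-1}).$$
Combining these with $\eta\ge L$ and the hypothesis on $g_k$ yields
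$$\mathcal S(q)+\langle g_k,q\rangle-\mathcal G(p_k)\le\eta\omega D_{KL}(q\|p_{k-1})-\eta D_{KL}(q\|p_k)+\zeta.\tag{8}$$
Multiply by $\omega^{K-k}/\Omega$ and sum over $k$. The divergences telescope, leaving
$$\mathcal S(q)+\langle\bar g,q\rangle\le\Omega^{-1}\sum_k\omega^{K-k}\mathcal G(p_k)+\rho_KD_{KL}(q\|p^{pre})+\zeta.\tag{9}$$

Let $A_j$ be the plain average of $\mathcal G(p_j),\dots,\mathcal G(p_K)$. For $j<K$, sum (8) over $k>j$ with $q=p_j$. Since $\omega\le1$ and $\mathcal N_{\mathcal C}(q)\le\langle g_k,q\rangle$, we get $\mathcal G(p_j)\le A_{j+1}+\zeta$. Thus $A_j\le A_{j+1}+\zeta/(K-j+1)$, and so
$$A_j\le\mathcal G(p_K)+\zeta\log K\qquad\text{for all }j.$$
The weights in (9) are non-decreasing in $k$, so the weighted average there is a convex combination of the $A_j$. This proves (7). ∎

*Proof of Theorem 5.1.* Apply Lemma B.1 in each round, conditionally on the past, and take a union bound. Then apply Lemma B.2 and use $\mathcal G(q)\le\mathcal S(q)+\langle\bar g,q\rangle$. ∎

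## C Proof for Theorem 5.2

Say that index $k$ is *balanced* if there is $b_k>0$ such that
$$1-\xi\le\frac{Y_{z,k}}{b_kZ(v_{z,k})}\le1+\xi\qquad\text{for all }z.$$
Index 1 is balanced. Suppose index $k$ is balanced, and condition on the past and on the model $P$ returned in round $k$.

**Every branch receives enough samples.** We have $p_{\Phi_k}=\sum_z\pi_zp_{v_{z,k}}$ with $\pi_z\propto Z(v_{z,k})/Y_{z,k}$. Since $\xi\le1/3$, these weights differ by a factor of at most 2. Hence $\pi_z\ge1/(2N)$.

If $x\sim p_{\Phi_k}$, then label $z$ has probability $\pi_z$, and the law of $x$ given this label is $p_{v_{z,k}}$. Labelling does not increase total variation, and $\nu\le1/(6N)$. Under $P$, label $z$ therefore has probability at least $1/(4N)$. Its expected count is at least $2n$. By Chernoff's bound, the count is below $n$ with probability at most $e^{-n/4}\le e^{-\lambda}$, since $\xi\le1/3$ implies $n\ge9\lambda$.

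**The labelled samples are accurate.** For probability measures with $\mu(E)\ge\mu'(E)>0$ and any $A\subseteq E$,
$$\frac{\mu(A)}{\mu(E)}-\frac{\mu'(A)}{\mu'(E)}\le\frac{\mu(A)-\mu'(A)}{\mu(E)}.$$
So conditioning on $E$ multiplies total variation by at most $1/\max\{\mu(E),\mu'(E)\}$. Extend the labelled sample to an infinite independent sequence. Its first $n$ points with label $z$ are independent, with a common law within $2N\nu$ of $p_{v_{z,k}}$. By Lemma B.1, outside a further event of probability $e^{-\lambda}$,
$$\langle g_{z,k},p_{h_{z,k}}\rangle\le\mathcal N_{\mathcal C_z}(p_{h_{z,k}})+\zeta(2N\nu).\tag{10}$$

**Balance is restored.** Condition also on the first batch. We have
$$\alpha h_{z,k}=(1-\omega)\sum_{j\le k}\omega^{k-j}g_{z,j}\in[0,B].$$
The increment $v_{z,k+1}-v_{z,k}$ equals $(g_{z,k}-\alpha h_{z,k})/\eta$ for $k<K$ and $g_{z,K}/\eta$ for $k=K$. In both cases it lies in $[-s,s]$. Consequently
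$$V:=\frac{dp_{v_{z,k+1}}}{dp_{\Phi_k}}\le U:=2Ne^{2s}.$$
The mean of $V$ under $p_{\Phi_k}$ is 1, so its mean under $P$ is within $U\nu\le1/3$ of 1. Let $\bar V$ be its average over the second batch, and let $t=e^s\sqrt{\lambda/n}\le1/3$. Chernoff's bound gives
$$\Pr\big(|\bar V-\langle V,P\rangle|>t\big)\le2e^{-mt^2/(4U)}=2e^{-\lambda}.$$
Now $Y_{z,k+1}=\bar V\,Z(v_{z,k+1})/Z(\Phi_k)$ and $t+U\nu=\xi$. Outside these events, index $k+1$ is balanced with $b_{k+1}=1/Z(\Phi_k)$.

By a union bound, with probability at least $1-4NKe^{-\lambda}$, inequality (10) holds for all $z,k$ and index $K+1$ is balanced.

**The largest normalizing constant identifies a good branch.** Let $\mathcal G_z=\mathcal N_{\mathcal C_z}-\alpha D_{KL}(\cdot\|p^{pre})$ and $a=\eta/\Omega\le\eta$. Since $\alpha\Omega=\eta(1-\omega^K)$, we have $a=\alpha+\rho_K$. Each branch satisfies the hypotheses of Lemma B.2, and its averaged critic is $\bar g_z=a\,h_{z,K}$. By (2),
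$$\mathcal G_z(q)-\rho_KD_{KL}(q\|p^{pre})\le\langle\bar g_z,q\rangle-aD_{KL}(q\|p^{pre})\le a\log Z(h_{z,K}).$$
Balance and the choice of $\hat z$ give
$$\log Z(h_{z,K})\le\log Z(h_{\hat z,K})+\log\frac{1+\xi}{1-\xi}\le\log Z(h_{\hat z,K})+3\xi.$$
Finally, apply (7) to branch $\hat z$ with comparator $p_K$, and use (2):
$$a\log Z(h_{\hat z,K})\le\mathcal G_{\hat z}(p_K)+(1+\log K)\zeta(2N\nu).$$
Chain these three inequalities, use $\mathcal G_{\hat z}\le\mathcal G$, and maximize over $z$. ∎

## D Proof for Theorem 6.1

### D.1 Parameters

Rescale $\mathcal G$, $\alpha$ and $\varepsilon$ so that $B=2$. This leaves $\Gamma$ unchanged. Set
$$u=1+\frac{\alpha R}\varepsilon,\qquad H=\frac1{120\,\varepsilon u}\ge2,\qquad T=\Big\lceil H\big(1+\tfrac12\log u\big)\Big\rceil,$$
$$M=\Big\lfloor\frac R{27\log n}\Big\rfloor,\qquad Q=MT,\qquad\Lambda=n^3,\qquad c_j=\frac{(1-1/H)^{j-1}}{2MH}\quad(j\in[T]).$$
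Then $R/(54\log n)\le M\le R$ and $T\le2Hu=1/(60\varepsilon)$. Hence $Q\le n^{1/4}/120$. Using $1-1/H\ge e^{-2/H}$, we obtain
$$M\sum_jc_j\le\frac12,\qquad\sum_{j\ge j'}c_j\le Hc_{j'},\qquad c_T\ge\frac{60\varepsilon}{e^2M}>\frac{8\varepsilon}M\ge\frac2n.\tag{11}$$
Since $u\log u/(u-1)\le1+\log u$, interpreted by continuity at $u=1$,
$$\Gamma\le\frac{4R(1+\frac12\log u)}{\varepsilon u}\le480RT\le480\cdot54\,Q\log n.$$
The hypothesis on $K$ therefore implies $K\le Q/32$.

### D.2 The instance

**The pre-trained model.** Let $\mathcal X=[M]\times[T]\times[\Lambda]^2$. We regard $(i,j,a,b)$ as an edge of graph $i$, from vertex $a$ in layer $j$ to vertex $b$ in layer $j+1$.

For each vertex $y=(i,j,a)$ with $j\le T$, draw a head $f(y)\in[\Lambda]$ and a level $\ell(y)\in\{0,\dots,8M-1\}$. All these choices are uniform and independent. The edge $(y,f(y))$ is *present* and has weight $\Lambda^{-\ell(y)}$. Other edges have weight zero. Let $p^{pre}$ be the normalized weights.

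There are $Q\Lambda\le\Lambda^2$ present edges. Each therefore has probability at least $\Lambda^{-8M-1}\ge n^{-27M}\ge e^{-R}$, which proves the density-ratio claim.

In graph $i$, follow the present edges from vertex 1 of layer 1. Call the resulting edges $x_{i1},\dots,x_{iT}$ the *path edges*. There are $Q$ of them in total.

**The utility.** The critics must not depend on $f$ or $\ell$, so they range over all guesses of the paths. A *guess* is an array $\mathbf a\in[\Lambda]^{M\times T}$ with $a_{i1}=1$. Put $e^{\mathbf a}_{i,0}\equiv1$. For $t\in[T]$, define $e^{\mathbf a}_{i,t}(x)=1/c_j$ when
$$x=(i,j,a_{ij},b),\quad\text{and either } j=t,\ \text{ or } j<t \text{ and } b\ne a_{i,j+1},$$
and $e^{\mathbf a}_{i,t}(x)=0$ otherwise. This function charges the edges that leave the first $t$ guessed vertices of graph $i$. Let $\mathcal C$ be the convex hull of the functions
$$g=\frac1H\sum_{i,j}c_j\,e^{\mathbf a}_{i,t_{ij}},\qquad\mathbf a\text{ a guess},\quad t_{ij}\in\{0,\dots,j\}.$$

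The terms with $t_{ij}=0$ contribute at most $1/(2H)$. At an edge in graph $i$ and layer $j'$, any other non-zero term has the same $i$ and has $j\ge j'$. By (11), these terms contribute at most 1. Thus $0\le g\le2$.

There are at most $(\Lambda(T+1))^Q\le n^{4Q}$ such functions. Massart's lemma and $\log n\le4n^{1/4}$ give
$$\mathfrak r_n\le\sqrt{8Q\log n/n}\le n^{-1/4}.$$

### D.3 A good model must cover the path edges

For $p\ll p^{pre}$, define its *deficit* $\Delta(p)=\sum_{i,j}(c_j-p(x_{ij}))_+$.

**Lemma D.1.** $\max_{q\ll p^{pre}}\mathcal G(q)-\mathcal G(p)\ge\Delta(p)/(2H)$.

*Proof.* Write $\Delta=\Delta(p)$. Let $c(x_{ij})=c_j$, and let $c=0$ elsewhere. The surplus $\Sigma=\sum_x(p-c)_+$ equals $1-\sum_xc+\Delta$, so $\Sigma\ge\frac12+\Delta$. Define the probability measures
$$\mu=(p-c)_+/\Sigma,\qquad q=p+(c-p)_+-\Delta\mu=c+(\Sigma-\Delta)\mu.$$
Then $q\ll p^{pre}$, $q\ge c$ and $q\ge\mu/2$. In particular $p\ll q$.

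Fix a guess, a graph $i$ and $t\ge1$. Let $j\le t$ be the largest index such that the true path and the guess agree in layers $1,\dots,j$. Then $e^{\mathbf a}_{i,t}(x_{ij})=1/c_j$, so $\langle e^{\mathbf a}_{i,t},q\rangle\ge1$. It follows that
$$\mathcal N_{\mathcal C}(q)\ge\frac1H\sum_{i,j}c_j.$$
For $p$, use the correct guess, with $t_{ij}=j$ if $p(x_{ij})<c_j$ and $t_{ij}=0$ otherwise. The only present edge charged by $e^{\mathbf a}_{i,j}$ is $x_{ij}$. Hence
$$\mathcal N_{\mathcal C}(p)\le\frac1H\sum_{i,j}\min\{c_j,p(x_{ij})\}\le\mathcal N_{\mathcal C}(q)-\frac\Delta H.$$

For the penalty, note that $\log(q/p^{pre})\le R$. Also $\langle\log(q/p^{pre}),\mu\rangle\ge D_{KL}(\mu\|p^{pre})-\log2\ge-\log2$. By convexity,
$$D_{KL}(q\|p^{pre})-D_{KL}(p\|p^{pre})\le\langle\log(q/p^{pre}),q-p\rangle\le(R+\log2)\Delta\le2R\Delta.$$
Since $2\alpha R\le1/(60H)$, the lemma follows. ∎

### D.4 Few path edges are ever sampled

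**Lemma D.2.** For the random instance above, the expected number of distinct path edges drawn by the method is at most $Q/4$.

*Proof.* **Coupling.** For each of the $Kn$ draws, take independent standard exponential variables $(E_x)_{x\in\mathcal X}$, which we call clocks. In round $k$, return the present edge $x=(y,f(y))$ that minimizes $E_x/(e^{h_k(x)}\Lambda^{-\ell(y)})$. This edge has law $p_{h_k}$.

For a vertex $y$, the *run without $y$* uses the same clocks and internal randomness, but deletes the edge leaving $y$. It does not depend on $f(y)$ or $\ell(y)$. Deleting a competitor leaves every other winner unchanged. Induction over the rounds therefore gives:

> $(\ast)$ Up to and including the first round in which the true run draws the edge leaving $y$, the two runs use the same potentials. In these rounds, each draw of another edge in the true run also occurs in the run without $y$.

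If that edge is never drawn, $(\ast)$ applies to all rounds.

Let $\tau_{ij}$ be the first round in which $x_{ij}$ is drawn, with $\tau_{ij}=\infty$ if there is none and $\tau_{i0}=0$. The *odds* of $x$ in round $k$ are $p_{h_k}(x)/(1-p_{h_k}(x))$.

**Edges drawn out of order.** For $j\ge2$, call $x_{ij}$ *early* if $\tau_{ij}<\infty$ and $\tau_{ij}\le\tau_{i,j-1}$. Condition on the heads in layers before $j-1$. This fixes the tail $y$ of $x_{i,j-1}$. Then condition on all remaining randomness except $f(y)$, which stays uniform. The run without $y$ is now fixed.

If $x_{ij}$ is early, then by $(\ast)$ this fixed run draws an edge with tail $(i,j,f(y))$. The run makes $Kn$ draws, so this has probability at most $Kn/\Lambda$.

**Edges drawn at small odds.** A given path edge is drawn in a round where its odds are at most $1/\Lambda$ with probability at most $Kn/\Lambda$.

Let $\mathcal E$ be the event that neither of these two things happens to any path edge. Then $\Pr(\mathcal E^c)\le2QKn/\Lambda\le1/16$. On $\mathcal E$, the finite $\tau_{ij}$ in each graph form a strictly increasing initial segment, and every drawn path edge belongs to at least one of the following classes.

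1. *Its odds in round $\tau_{ij}$ exceed 1.* At most one edge per round has this property, so there are at most $K$ such edges.

2. *It satisfies $\tau_{ij}-\tau_{i,j-1}>M$.* Within one graph the increments sum to at most $K$. So there are at most $M\cdot K/M=K$ such edges in total.

3. *It satisfies $0<\tau_{ij}-\tau_{i,j-1}\le M$, and its odds in round $\tau_{ij}$ lie in $(1/\Lambda,1]$.*

To bound the third class, we do not condition on $\mathcal E$. Condition on all heads, which fixes the tail $y$ of $x_{ij}$. Then condition on all remaining randomness except $\ell(y)$.

If $x_{ij}$ is in the third class, then by $(\ast)$ the time $\tau_{i,j-1}$ equals its value in the run without $y$. Hence $\tau_{ij}$ is one of at most $M$ fixed rounds. Again by $(\ast)$, the potential in round $\tau_{ij}$ is that of the run without $y$. For each candidate round, the odds under this potential equal $\Lambda^{-\ell(y)}$ times a fixed number, so at most one level puts them in $(1/\Lambda,1]$. Thus at most $M$ of the $8M$ levels put $x_{ij}$ in the third class, and the probability is at most $1/8$.

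The expected number of drawn path edges is therefore at most $Q/16+2K+Q/8\le Q/4$. ∎

### D.5 Conclusion

Call a path edge $x$ *served* if $p_{h_k}(x)\ge c_T/2$ for some $k$. In the first such round the clocks are fresh, and $nc_T/2\ge1$ by (11). So $x$ is drawn in that round with conditional probability at least $1-e^{-1}>1/2$. By Lemma D.2, the expected number of served path edges is at most $Q/2$.

The output $p$ is a mixture of the $p_{h_k}$, so each unserved path edge contributes at least $c_T/2$ to $\Delta(p)$. Hence $\mathbb E\,\Delta(p)\ge Qc_T/4$. Lemma D.1, $T\ge H$ and (11) give
$$\mathbb E\Big[\max_{q\ll p^{pre}}\mathcal G(q)-\mathcal G(p)\Big]\ge\frac{MTc_T}{8H}>\varepsilon.$$
This expectation includes the random instance, so some fixed $p^{pre}$ satisfies the same strict inequality. ∎

## E Remaining Proofs for Section 6

**Proof of Corollary 6.2.** The lower bound is Theorem 6.1. For the upper bound, run Algorithm 1 with the KL penalty and
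$$s=\tfrac18\log n,\qquad\eta=B/s,\qquad K=\lceil2\Gamma/s\rceil,\qquad\lambda=2\log n.$$
Since $s\le R$, we have $\eta\ge B/R\ge\alpha$. Let $u=1+\alpha R/\varepsilon$. For $\alpha>0$, (6) gives
$$\rho_KR\le\frac{\alpha R}{u^2-1}\le\frac\varepsilon2.$$
For $\alpha=0$, we have $\rho_KR=BR/(sK)\le\varepsilon/2$.

Next, $s\le BR/(\varepsilon+\alpha R)\le\Gamma\le BR/\varepsilon$. Thus $K\le n$ for large $C$, and the number of calls is $K+1\le4\Gamma/s=32\Gamma/\log n$.

Theorem 5.1 fails with probability at most $1/n$. On failure the error is at most $2B$, because $0\le\alpha h_K\le B$ implies $\alpha D_{KL}(p_K\|p^{pre})\le B$. The expected error is therefore at most
$$\varepsilon/2+O(Bn^{-1/8}\log^2n)+2B/n.$$
Since $Bn^{-1/9}\le\varepsilon$, this is at most $\varepsilon$ once $C$ is a large enough absolute constant. ∎

**Proof of Proposition 6.3.** Let $p^{pre}$ be uniform on $\{\pm1\}^{K+1}$, let $\theta=\sqrt{R/(K+1)}$, and define
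$$\mathcal G(p)=\frac B3\Big(1+\min\Big\{\theta,\ \min_{i\le K+1}\Big[\mathbb E_px_i+\frac{i\theta}{2(K+1)}\Big]\Big\}\Big).$$
This utility is generated by $K+2$ critics with values in $[0,B]$. The product law with all means equal to $\theta$ is a maximizer. Its KL divergence from $p^{pre}$ is at most $(K+1)\theta^2=R$.

At a law with full support, every supergradient is, up to a constant, a convex combination of the critics attaining the minimum. The FDC iterates are therefore product laws, and every coordinate not yet used in a reward has mean zero. The offsets are distinct, so at most one unused coordinate attains the minimum at each step. After $K$ steps some coordinate is still unused. Hence $\mathcal G(p_K)\le\frac B3(1+\theta/2)$, and the error is at least $B\theta/6$. ∎

**Proof of Proposition 6.4.** Let $\mathcal X=[N]\times\{1,2\}$ and
$$\mathcal G(p)=B\max_z\min\{p(z,1),p(z,2)\}.$$
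Draw $b\in\{1,2\}^N$ and $z^*\in[N]$ uniformly and independently. Let $p^{pre}$ be uniform on the points $(z,b_z)$ together with the other point above $z^*$. The optimum over $q\ll p^{pre}$ is $B/2$.

Use the coupling of Lemma D.2. If both points above $z^*$ are drawn, then the one drawn first, or either in a tie, is also drawn in the run where the other is deleted. Deleting $(z^*,1)$ gives, in law, the run on $\{(z,b_z)\}_z$ conditioned on $b_{z^*}=2$. Without the conditioning, that run is independent of $z^*$. So the conditioned run draws a point above $z^*$ with probability at most $2Kn/N$. By symmetry, the true run draws both points with probability at most $4Kn/N\le1/10$.

If $\mathcal G(p)\ge B/8$, then each of the two points has probability at least $1/8$ in some round. The probability that one of them has this property and is never drawn is at most $2e^{-n/8}<1/10$. Hence $\Pr(\mathcal G(p)\ge B/8)\le1/5$, and
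$$\mathbb E\,\mathcal G(p)\le B/8+B/10<B/4.$$
Some fixed instance therefore has expected error above $B/4$. ∎
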